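# A Short Proof of Incremental Incentive Compatibility for Smooth Quadratic Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Nueve and Waggoner (2025) says that traders with a common belief drive the prices of a Smooth Quadratic Prediction Market to that belief at rate $1/t$. Their proof imports a convergence theorem for steepest descent, and it bounds the squared price error for beliefs of full support. We obtain this bound directly, by taking a weighted sum of one inequality about the traders' profits and completing a square. The argument uses no minimizer, no optimality gap, and no recurrence. The same inequality also gives the parts of the statement that the original argument does not reach: convergence for every belief, and rate $1/t$ for the unsquared error when the belief has full support. A two-outcome example shows that the rate cannot hold for all beliefs and all markets. Our proofs are self-contained and apply to every norm.

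## 1 Introduction

**What is Incremental Incentive Compatibility?** In a cost function prediction market, a risk-neutral agent moves the price to their belief $\mu$ with one trade (Abernethy et al., 2013). The Smooth Quadratic Prediction Market of Nueve and Waggoner (2025) keeps the price map $\nabla C$, but charges the current price plus a quadratic fee. An optimal trade then need not reach $\mu$. Their main result (Theorem 8, with the Euclidean case as Theorem 6) states that for every $\ell_p$ fee, repeated optimal trades give $\nabla C(q_t)\to\mu$ at rate $1/t$.

**The Steepest Descent Argument.** The existing proof identifies the trades with steepest descent on $\overline C(q)=C(q)-\langle\mu,q\rangle$. It quotes Kelner et al. (2014, Theorem 1) to bound the optimality gap by $2LK^2/(t+4)$, where $K$ is the largest distance from a point of the initial sublevel set to the set of minimizers. A second quoted lemma converts this into
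$$\|\nabla C(q_t)-\mu\|_*^2\le \frac{4L^2K^2}{t+4}.$$
The gap bound is usually proved by solving a quadratic recurrence, as in Nesterov (2004, Theorem 2.1.14), or with a potential function, as in Bansal and Gupta (2017). This route needs a minimizer and a finite $K$, which the original proof does not check. If $\mu$ has a zero coordinate, no minimizer exists.

More is known for the Euclidean norm. There the gradient norm is nonincreasing, and it is $O(1/t)$ when a minimizer exists (see Nesterov, 2012). Hirai and Sakabe (2024) and Sakabe (2026) prove convergence of the gradient without a minimizer. For general norms without a minimizer, Dudík et al. (2022) treat the objective values of steepest descent, and Richtárik and Qian (2026) treat those of a normalized variant. We know of no earlier proof that prices converge for every norm and every belief.

**A Direct Argument.** We work with the price errors $a_t=\|\nabla C(q_t)-\mu\|_*$ themselves. A run of traders earns no more than it would by buying all of its shares at the run's opening price with no fee. For beliefs of full support this gives
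$$a_s^2+a_{s+1}^2+\dots+a_T^2\le c\,a_s$$
for a constant $c$. Adding these inequalities with weights $1,3,5,\dots$ yields $a_T^2\le c^2/T$. Section 3 carries this out. It replaces the existing proof and both of its quoted results, and it includes the missing finiteness check.

Section 4 supplies what the statement asserts beyond that bound. It proves convergence for all beliefs, and $a_t=O(1/t)$ for beliefs of full support. It also shows that the rate claim, squared or not, is false if no restriction is placed on the belief or the market.

Several ingredients are standard. Lemma 1 is the usual descent inequality combined with convexity. Linearly growing weights are a familiar device (Lacoste-Julien et al., 2012), closely related to potential function proofs. Bounding the distance to a fixed comparator by the path length appears in Richtárik and Qian (2026). Our contributions are the direct estimate (4) on the price errors, Lemma 2 and its consequences, and the counterexample.

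## 2 Background and Notation

Fix $d\ge2$. We write $\mathbf 1$ for the all-ones vector, $\delta_i$ for the $i$-th coordinate vector, and $\Delta_d$ for the probability simplex. A belief has *full support* if it lies in $\operatorname{relint}(\Delta_d)$. Throughout, $\|\cdot\|$ is any norm on $\mathbb R^d$, such as $\ell_p$ with $p\in[1,\infty]$, and $\|y\|_*=\max_{\|x\|\le1}\langle x,y\rangle$.

### 2.1 CIIP Functions and Smoothness

Following Nueve and Waggoner (2025), we call $C:\mathbb R^d\to\mathbb R$ **CIIP** if it is

- **convex**;
- **increasing**, strictly in each coordinate;
- **1-invariant**: $C(q+\alpha\mathbf 1)=C(q)+\alpha$;
- a **probability mapping**: $C$ is twice differentiable and $\nabla C(\mathbb R^d)$ is a dense subset of $\Delta_d$.

**Definition 1 (Smoothness).** Let $D_C(x,y)=C(x)-C(y)-\langle\nabla C(y),x-y\rangle$, which is nonnegative by convexity. For $L>0$, the function $C$ is *$L$-smooth* if $D_C(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$.

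Every price of a CIIP function is positive, since $\partial_iC(q)\ge C(q)-C(q-\delta_i)>0$. Hence $\overline C$ can have a minimizer only when $\mu$ has full support.

### 2.2 The Market

**Definition 2 (Smooth Quadratic Prediction Market).** Let $C$ be CIIP and $L$-smooth. In state $q$, a bundle $r\in\mathbb R^d$ costs
$$\mathrm{Pay}_L(q,r)=\langle\nabla C(q),r\rangle+\tfrac L2\|r\|^2,$$
and buying it moves the state to $q+r$.

**Axiom (Incremental Incentive Compatibility).** For every $q_0\in\mathbb R^d$ and $\mu\in\Delta_d$, if
$$r_t\in\operatorname*{arg\,max}_{r\in\mathbb R^d}\ \langle\mu,r\rangle-\mathrm{Pay}_L(q_t,r),\qquad q_{t+1}=q_t+r_t,$$
then $\nabla C(q_t)\to\mu$.

From now on we fix such a sequence of trades, with ties broken arbitrarily, and set
$$\overline C(q)=C(q)-\langle\mu,q\rangle,\qquad e_t=\mu-\nabla C(q_t)=-\nabla\overline C(q_t),\qquad a_t=\|e_t\|_*.$$
Adding a multiple of $\mathbf 1$ to $q$ does not change $\overline C(q)$, and $\langle e_t,\mathbf 1\rangle=0$.

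## 3 Smooth Quadratic Prediction Markets with Full-Support Beliefs

### 3.1 The Profit Inequality

We begin with the inequality used in all of our proofs. It holds for every belief.

**Lemma 1.** Every trade satisfies $\|r_u\|=a_u/L$. Moreover, for $s<t$,
$$\underbrace{\frac1{2L}\sum_{u=s}^{t-1}a_u^2}_{\text{Expected Profit}}\ \le\ \overline C(q_s)-\overline C(q_t)\ \le\ \underbrace{\langle e_s,q_t-q_s\rangle}_{\text{Profit at Opening Price}}.\tag{1}$$

*Proof.* In round $u$, a bundle $r$ has expected profit $\langle e_u,r\rangle-\frac L2\|r\|^2$. Among bundles of norm $\rho$, the maximum is $a_u\rho-\frac L2\rho^2$. An optimal bundle therefore has norm $a_u/L$ and profit $a_u^2/(2L)$. By smoothness, this profit is at most $\overline C(q_u)-\overline C(q_{u+1})$. Summing over $u$ gives the first inequality. The second is convexity. ∎

### 3.2 The Rate

We now prove the bound that the steepest descent argument provides.

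**Theorem 1.** If $\mu$ has full support, there is a finite $K$ such that for all $T\ge1$,
$$\|\nabla C(q_T)-\mu\|_*^2\le\frac{4L^2K^2}{T}.$$

*Proof.* We first check that the states are bounded up to shifts along $\mathbf 1$. Let $x_t$ be the shift of $q_t$ whose smallest coordinate is $0$, and let $m=\min_i\mu_i>0$. By density, choose $z_1,\dots,z_d$ with $\partial_iC(z_i)\ge1-m/2$.

If $i$ indexes a largest coordinate of $x_t$, then $\langle\nabla C(z_i),x_t\rangle\ge(1-m/2)\|x_t\|_\infty$, while $\langle\mu,x_t\rangle\le(1-m)\|x_t\|_\infty$. By (1) and convexity at $z_i$,
$$\overline C(q_0)\ge\overline C(x_t)\ge\overline C(z_i)-\langle\nabla\overline C(z_i),z_i\rangle+\tfrac m2\|x_t\|_\infty.$$
Thus $K=\sup_{s,t}\|x_t-x_s\|$ is finite.

The right side of (1) equals $\langle e_s,x_t-x_s\rangle\le Ka_s$. With $c=2LK$, we get
$$\sum_{t=s}^{T}a_t^2\le c\,a_s\qquad(0\le s\le T).\tag{2}$$
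Multiply (2) by $2s+1$ and sum over $0\le s<T$. Since $1+3+\dots+(2t+1)=(t+1)^2$,
$$T^2a_T^2+\sum_{t<T}(t+1)^2a_t^2\ \le\ 2c\sum_{t<T}(t+1)a_t.\tag{3}$$
Completing the square gives
$$T^2a_T^2+\sum_{t<T}\big((t+1)a_t-c\big)^2\ \le\ c^2T.\tag{4}$$
Hence $a_T^2\le c^2/T$. ∎

**Remark (Constants).** The same computation recovers the earlier bound exactly. Let $K$ instead be the sublevel set radius of Kelner et al. (2014). Convexity gives $\overline C(q_s)-\min\overline C\le Ka_s$, so (2) still holds. Smoothness at a minimizer nearest to $q_0$ gives $\overline C(q_0)-\min\overline C\le LK^2/2$, so $\sum_{t\le T}a_t^2\le c^2/4$ by (1). Give this last inequality weight $16$, and give (2) weight $2s+9$. Completing the square then yields $a_T^2\le4L^2K^2/(T+4)$.

## 4 Smooth Quadratic Prediction Markets with Arbitrary Beliefs

Inequality (4) already says that $(t+1)a_t$ is bounded on average. To get this in every round, and to treat beliefs on the boundary of the simplex, we must rule out a small error being followed by a much larger one.

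### 4.1 Price Errors Cannot Rebound

The idea is that each lasting doubling of the error requires a new error direction, and only boundedly many well-separated directions exist.

**Lemma 2.** There is a constant $M$, depending only on $d$, such that $a_T\le Ma_s$ whenever $s\le T$.

*Proof.* A zero error stops all trading, so we may assume that $a_0,\dots,a_T>0$.

One trade at most triples the error. Indeed, for $t<T$ and $\|v\|=\|r_t\|$,
$$\langle e_t-e_{t+1},v\rangle=D_C(q_{t+1}+v,q_t)-D_C(q_{t+1}+v,q_{t+1})-D_C(q_{t+1},q_t)\le2L\|r_t\|^2.$$
Hence $\|e_t-e_{t+1}\|_*\le2L\|r_t\|=2a_t$, and so $a_{t+1}\le3a_t$.

Now go backward from $t_0=T$. Let $t_{k+1}$ be the latest round before $t_k$ whose error is at most $a_{t_k}/2$, and stop at $t_n$ when no such round exists. All errors in $(t_{k+1},t_k]$ exceed $a_{t_k}/2$. Therefore $a_{t_{k+1}}>a_{t_k}/6$, and each $t_k$ has the smallest error in $[t_k,T]$. By the stopping rule,
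$$a_s>\tfrac12a_{t_n}\ge\tfrac12\,6^{-n}a_T\qquad\text{for all }s\le T.$$

It remains to bound $n$. Take two selected rounds $s<t$ and put $v=q_t-q_s$. Since $a_u\ge a_s$ for $s\le u\le T$, Lemma 1 gives
$$\langle e_s,v\rangle\ge\tfrac12\sum_{u=s}^{t-1}a_u\|r_u\|\ge\tfrac12a_s\|v\|.$$
The sum is positive, so $v\ne0$. We also have $\langle e_t,v\rangle\le\langle e_s,v\rangle$ by convexity, and $a_t\ge2a_s$ by construction. Thus
$$\Big\langle\frac{e_s}{a_s}-\frac{e_t}{a_t},\,v\Big\rangle\ge\Big(\frac1{a_s}-\frac1{a_t}\Big)\langle e_s,v\rangle\ge\frac{\|v\|}4.$$

The $n+1$ unit vectors $e_{t_k}/a_{t_k}$ are therefore at least $1/4$ apart in the dual norm. The open balls of radius $1/8$ around them are disjoint and lie in the ball of radius $9/8$ around the origin. Comparing volumes gives $n+1\le9^d$, so $M=6^{9^d}$ suffices. ∎

### 4.2 The Full Theorem

**Theorem 2.** For every norm, the Smooth Quadratic Prediction Market has the following properties.

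1. It satisfies Incremental Incentive Compatibility: $\nabla C(q_T)\to\mu$ for every $\mu\in\Delta_d$.
2. If $\mu$ has full support, then with $K$ from Theorem 1 and $M$ from Lemma 2,
$$\|\nabla C(q_T)-\mu\|_*\le\frac{8MLK}{T+1}\qquad(T\ge1).$$

*Proof.* For the first claim, suppose $a_T\not\to0$. By Lemma 2, there is an $\varepsilon>0$ with $a_t\ge4\varepsilon$ for all $t$. The path length $\lambda_T=\sum_{t<T}\|r_t\|$ is then at least $4\varepsilon T/L$. By density, choose $z$ with $\|\nabla\overline C(z)\|_*\le\varepsilon$. Convexity at $z$ and Lemma 1 give
$$\overline C(z)-\varepsilon\big(\|q_0-z\|+\lambda_T\big)\le\overline C(q_T)\le\overline C(q_0)-2\varepsilon\lambda_T.$$
This bounds $\lambda_T$ independently of $T$, a contradiction.

For the second claim, let $S=\sum_{t<T}(t+1)a_t$. By Cauchy–Schwarz and (3), $S^2/T\le2cS$, so $S\le2cT$. By Lemma 2, $\frac{T(T+1)}2a_T\le MS$. Hence $a_T\le4cM/(T+1)$, where $c=2LK$. ∎

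### 4.3 Rates on the Boundary

The squared error keeps its $1/t$ rate for any belief such that $\overline C$ is bounded below. In that case, Lemmas 1 and 2 give
$$(T+1)\,a_T^2\le M^2\sum_{t\le T}a_t^2\le2LM^2\big(\overline C(q_0)-\inf\overline C\big).$$
This covers every belief in the softmax market, where $C(q)\ge\max_iq_i\ge\langle\mu,q\rangle$. The CIIP conditions alone, however, give no polynomial rate.

**Proposition 1.** For $d=2$, there is a CIIP function that is $4$-smooth in every $\ell_p$ norm and for which $L=4$, $q_0=0$ and $\mu=(1,0)$ give
$$a_t\ge\frac1{1+\log(t+2)}\qquad\text{for all }t\ge0.$$

*Proof.* Define
$$F(w)=\frac1{1+\log\big(1+\log(1+e^{-w})\big)},\qquad C(x,y)=x+\int_0^{y-x}F(w)\,dw.$$
The function $F$ is a smooth increasing bijection from $\mathbb R$ onto $(0,1)$. It is a composition of $1$-Lipschitz maps, so $F'\le1$. Since $\nabla C(x,y)=(1-F(y-x),\,F(y-x))$, the function $C$ is CIIP. For a bundle $r=(\alpha,\beta)$,
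$$D_C(q+r,q)\le\tfrac12(\beta-\alpha)^2\le2\|r\|_p^2,$$
so $C$ is $4$-smooth.

Let $w_t$ be the second coordinate of $q_t$ minus the first. Then $e_t=(F(w_t),-F(w_t))$, so $F(w_t)\le a_t\le2$. By Lemma 1, $\|r_t\|_p\le1/2$, and hence $w_t\ge-t$. Finally, $\log(1+e^t)\le t+1$ gives $a_t\ge F(-t)\ge1/(1+\log(t+2))$. ∎

## 5 Conclusion

**Recap.** One weighted sum of the profit inequality replaces the optimization results behind the theorem of Nueve and Waggoner (2025), with no loss in the constants. Counting error directions extends convergence to every belief and gives rate $1/t$ for the unsquared error under full support. The unrestricted rate claim is the one part of their statement that we do not prove, and Proposition 1 shows that it is false.

**Future Directions.** Estimate (4) involves only $L$ and $K$, whereas our value of $M$ is doubly exponential in $d$. In the Euclidean norm one may take $M=1$. We leave open the best value of $M$ for other $\ell_p$ norms.
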